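# Tracking Without Order: The Optimal Loss and Horizon of Commuting State-Space Models on Every Finite Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

A state-space model (SSM) with commuting transitions records which symbols it has read but not their order, so it cannot track a non-abelian group exactly. We determine how well it can do. For uniform inputs from a finite group $G$, the least cross-entropy at position $t$ is

$$(1-o(1))\,\min\Big\{\log t!,\ \min_{U\le G}\big(t\log|G:U|+\log|U'|\big)\Big\},$$

where $U'$ is the commutator subgroup of $U$ and the $o(1)$ tends to zero with $t$, uniformly over all groups. Whenever $|G'|\to\infty$, the optimal prediction collapses abruptly to a uniform guess in a coset of $G'$, at a length read off from this formula. The proof rests on a new structure theorem: the Plancherel mass of the characters of degree at most $d$ is essentially accounted for by a single subgroup of index at most $d$. The same tools give an algebraic formula for the mixing time of random Cayley graphs of every finite group, throughout the range of the Aldous–Diaconis conjecture. In this generality, that time was known only implicitly, through the entropy of the walk.

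**Keywords:** state tracking, state-space models, order-blind prediction, character degrees, cutoff

## 1. Introduction

The paper *Structure, Not Size* (Anonymous, n.d., Proposition 8) observes that a diagonal SSM cannot track a non-abelian automaton at any width. Its diagonal baseline nevertheless reaches per-token accuracy $0.125$ on $S_5$ and $0.374$ on $S_3$. Tracking the abelianization would give only $1/60$ and $1/3$. Zhang and Li (2026) show that, for a fixed group, any such surplus disappears as the length grows.

This leaves a question about the group. *Which algebraic structure lets a model predict a product without knowing the order of its factors, and for how long?* The usual invariants do not answer it. The dihedral group of order $2p$ and the Heisenberg group modulo an odd prime $p$ both have derived length two and a commutator subgroup of order $p$. We will see that order-blind prediction lasts about $\log_2p$ steps on the first and about $\log p/\log\log p$ steps on the second.

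There are two simple ways to list the possible products of $t$ known factors. One can try all $t!$ orders. Or one can fix a subgroup $U$ and guess, for each factor, the coset of $U$ in which it was read. That guess determines the product up to $U'$, so the list has length at most $|G:U|^t|U'|$. Our main result is that, for every finite group, the shortest of these lists is optimal to first order.

**Contributions.**

- **The loss curve and the horizon (Section 3).** We determine the optimal cross-entropy to a relative error $O(\log\log t/\log t)$, uniformly in $G$. We prove a cutoff at an explicit length $t_*(G)$.
- **A structure theorem (Section 4).** If the characters of degree at most $d$ have Plancherel mass $P$, then some subgroup of index at most $d$ has $|U'|\le C_{d,\varepsilon}P^{-1-\varepsilon}$. Both the index and the exponent are optimal.
- **Structured versus random targets (Section 5).** Non-abelian simple groups have the same loss curve as random automata, to first order. Groups of derived length two already realize the whole range of horizons.
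- **Random alphabets (Section 6).** Zhu (2026) proved cutoff for random Cayley graphs at an entropic time. For $k\gg\log|G|$ generators we compute that time from the subgroups of $G$, by an independent argument.

The results concern what the model class can represent, at unrestricted width. They make no claim about training.

## 2. Setup

**The prediction problem.** Let $G$ be a group of order $K$. The symbols $x_1,x_2,\dots$ are independent and uniform in $G$, and the target is $s_t=x_1\cdots x_t$. The *bag* $B_t$ is the multiset $\{x_1,\dots,x_t\}$. Let $\mu_t$ be the conditional law of $s_t$ given $B_t$. It is supported on one coset of $G'$, and we write $\bar\mu_t$ for the uniform law on that coset. Define

$$L_t=\mathbb E\big[-\log\mu_t(s_t)\big],\qquad \Delta_t=\mathbb E\|\mu_t-\bar\mu_t\|_{\rm TV},\qquad \mathrm{acc}_t=\mathbb E\max_y\mu_t(y).$$

**The model.** A *commuting SSM* updates $h_t=M(x_t)h_{t-1}$, where the matrices $M(g)$ commute pairwise, and predicts $\mathrm{softmax}(Wh_t+b)$. This includes the complex-diagonal baseline of Anonymous (n.d.).

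**Proposition 1 (Reduction to the bag)** *Every commuting SSM has cross-entropy at least $L_t$ and accuracy at most $\mathrm{acc}_t$ at position $t$. For each $T$, unitary diagonal SSMs approach both values simultaneously for all $t\le T$.*

**Proof.** The state is a function of the bag, which gives the bounds. For the converse, index channels by $a\in\mathbb Z_{T+1}^G$, start each at $1$, and let $g$ multiply channel $a$ by $e^{2\pi ia_g/(T+1)}$. The state lists all characters of $\mathbb Z_{T+1}^G$ evaluated at the vector of symbol counts. By Fourier inversion, every real function of bags of size at most $T$ is a real-linear function of the state. Take the logits $\log(\mu_t(y)+\varepsilon)$ and let $\varepsilon\to0$. ■

**Conventions.** Logarithms are natural, $C$ and implied constants are absolute, and $\eta_t=\log\log t/\log t$. The Plancherel measure on the irreducible complex characters of $G$ is $\mathrm{Pl}_G(\chi)=\chi(1)^2/|G|$. We write

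$$P_G(d)=\mathrm{Pl}_G\{\chi:\chi(1)\le d\}.$$

## 3. The optimal loss is a minimum over subgroups

Put

$$F_t=\min\Big\{\log t!,\ \min_{U\le G}\big(t\log|G:U|+\log|U'|\big)\Big\}.$$

**Theorem 2 (Loss curve)** *For every finite group and every $t\ge3$,*

$$(1-C\eta_t)F_t\le L_t\le F_t.$$

**Proof sketch (full proof in Appendix C).** The upper bound counts the possible products. For the lower bound, we estimate the probability that two orderings of the same bag have equal products. A character of degree $d$ contributes at most its Plancherel mass times $\prod_{i\le t}(1/i+1/d)$. This factor is roughly $1/t!$ for large $d$ and roughly $d^{-t}$ for small $d$. Theorem 5 bounds the mass of the small degrees by roughly $1/|U'|$, for a subgroup $U$ of index at most $d$. ■

The choice $U=G$ shows that $F_t\le\log|G'|$. The *horizon* $t_*=t_*(G)$ is the first $t\ge1$ at which equality holds:

$$t_*=\max\Big\{\min\{t\ge1:t!\ge|G'|\},\ \max_{U<G}\Big\lceil\frac{\log|G':U'|}{\log|G:U|}\Big\rceil\Big\}.$$

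**Theorem 3 (Sharp horizon)** *For every finite group:*

1. *If $1\le t<t_*$, then $\Delta_t\ge1-2^{1-(t_*-t)}$.*
2. *If $t\ge3$ and $(1-C\eta_t)t\ge t_*$, then $\Delta_t\le e^{-(t-t_*)/4}$.*

*In particular, along any sequence of groups with $|G'|\to\infty$, the distance $\Delta_t$ falls from $1-o(1)$ to $o(1)$ at length $(1+o(1))t_*$.*

**Proof sketch (full proof in Appendix C).** Before $t_*$ there are too few possible products to fill a coset of $G'$. Shortly after $t_*$, the collision probability is $(1+o(1))/|G'|$, which forces near-uniformity. ■

The horizon also locates, within a factor of two, the length at which the limiting accuracy $1/|G'|$ of Zhang and Li (2026) is reached.

**Corollary 4 (Accuracy)** *Let $|G'|\to\infty$ and fix $\delta>0$. Then $|G'|\,\mathrm{acc}_t\to\infty$ if $t_*-t\to\infty$, and $|G'|\,\mathrm{acc}_t\to1$ if $t\ge(2+\delta)t_*$.*

The proof is in Appendix C.

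## 4. A structure theorem for low-degree characters

**Theorem 5 (One subgroup accounts for the low degrees)** *Let $G$ be a finite group, $d\ge2$ an integer and $0<\varepsilon\le1$. Every subgroup $U$ of index at most $d$ satisfies $|U'|\ge1/P_G(d)$. Some subgroup $U$ of index at most $d$ satisfies*

$$\log|U'|\le(1+\varepsilon)\log\frac1{P_G(d)}+C\Big(d+\frac1\varepsilon\Big)\log^3d.$$

The index bound does not deteriorate as $P_G(d)$ becomes small. This is essential for Section 3, where the index is raised to the power $t$ and $P_G(d)$ may be exponentially small in $t$.

**Proof sketch (full proof in Appendix B).** Tensoring random low-degree characters shows that many of the products $\theta\bar\theta$ share a nontrivial constituent. By Jordan's theorem, all the corresponding $\theta$ become reducible on one normal subgroup of bounded index. After at most $\log_2d$ rounds, a large family of characters has linear constituents on a single normal subgroup $A$. The subgroup $U$ is the most common stabilizer of these constituents. A Sylow argument then bounds $|U'|$. ■

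**Remark 6 (Optimality)** The index cannot be lowered. For a faithful semidirect product $\mathbb Z_p\rtimes\mathbb Z_d$ with $p$ prime, $P_G(d)=1$, while every subgroup of index less than $d$ has $|U'|=p$.

Nor can the factor $1+\varepsilon$ be replaced by $1$ with an error depending only on $d$. Let $G$ be the free group of class two and exponent three on $r$ generators. Characters of $G'$ correspond to alternating forms on $\mathbb F_3^r$, and the irreducible characters over a form of rank two have degree three. There are at least $3^{2r-4}$ such forms, while a subgroup of index three has $|G':U'|=3^{r-1}$. Hence $|U'|P_G(3)\ge3^{r-3}$ whenever $|G:U|\le3$.

## 5. Structured versus random targets

With $f=|G'|\to\infty$, the formula for the horizon gives

$$(1-o(1))\frac{\log f}{\log\log f}\le t_*\le\lceil\log_2f\rceil+1.$$

Table 1 shows that both ends occur, and that the groups $\mathbb Z_p\rtimes\mathbb Z_b$ interpolate between them.

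*Table 1: Loss curves and horizons. Here $p$ is an odd prime, and $\mathbb Z_b$ acts faithfully with $b\ge2$.*

| $G$ | $e^{F_t}$ | $t_*$ |
|---|---|---|
| dihedral of order $2p$ | $\min(t!,2^t,p)$ | $\sim\log_2p$ |
| $\mathbb Z_p\rtimes\mathbb Z_b$ | $\min(t!,b^t,p)$ | $\sim\log p/\min(\log b,\log\log p)$ |
| Heisenberg modulo $p$ | $\min(t!,p)$ | $\sim\log p/\log\log p$ |
| non-abelian simple | $\min(t!,K)$ | $\sim\log K/\log\log K$ |
| $S_m$, $m\ge5$ | $\min(t!,m!/2)$ | $m$ |

In the first two rows, a subgroup either has index at least $p$, equals $\mathbb Z_p$, or has commutator subgroup $\mathbb Z_p$. In the third, every proper subgroup has index at least $p$. In the last two, a subgroup with $U'\ne G'$ has trivial core. Its index $j$ therefore satisfies $j!\ge K$, so $j^t\ge\min(t!,K)$.

Anonymous (n.d.) contrasts groups with *random automata*, whose $K$ symbols act as independent uniform permutations of $K$ states. For a commuting model, simple groups are as hard as these.

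**Proposition 7 (Random automata)** *Let $K\to\infty$ and $t\le K^{1/3}$. The optimal cross-entropy of a commuting SSM at position $t$, averaged over the random automaton, lies between $\log\min(t!,K)-\log2-o(1)$ and $\log\min(t!,K)$.*

The proof is in Appendix A.

## 6. The mixing time of a random alphabet

Now draw an alphabet $z_1,\dots,z_k$ independently and uniformly from $G$. Feed the group automaton uniform symbols from this alphabet, or from the $2k$ symbols $z_i^{\pm1}$. The state performs the random walk on a directed or undirected random Cayley graph. Let $D_z(t)$ be the total variation distance between the law of $s_t$ given $z$ and the uniform law on $G$.

**Theorem 8 (Explicit cutoff time)** *Let $K\to\infty$, $k/\log K\to\infty$ and $\log k/\log K\to0$. Put $\Lambda_U=\log|G:U'|$ and*

$$\tau=\max\Big\{\frac{\log K}{\log k},\ \max_{U\le G}\frac{\Lambda_U}{\log\big(k\,|G:U|/\Lambda_U\big)}\Big\},$$

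*where a term with $\Lambda_U=0$ is read as zero. Fix $\delta\in(0,1)$. For both walks, $\min_zD_z(t)\to1$ if $t\le(1-\delta)\tau$, and $\mathbb E D_z(t)\to0$ if $t\ge(1+\delta)\tau$.*

**Proof sketch (full proof in Appendix D).** A word consists of a bag and an ordering of it, and counting both gives the lower bound. For the upper bound, two typical words collide with probability exactly $1/K$ unless they use almost the same symbols. In that case the shared symbols appear in a uniformly random relative order, and the collision estimate behind Theorem 2 applies. ■

For abelian groups the formula gives the classical time $\log K/\log(k/\log K)$. For general groups it shows that, to first order, mixing has only two obstructions: too few words, and the abelianization of some subgroup.

## 7. Related work

**Limits of diagonal models.** Merrill et al. (2024), Shakerinava et al. (2026) and Anonymous (n.d.) study which groups diagonal recurrences can track exactly. The closest work is Zhang and Li (2026). They formulate optimal order-blind accuracy, bound its excess over $1/|G'|$, and prove that this excess vanishes with length. To our knowledge, neither the group-by-group loss curve nor the cutoff has been determined before.

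**Products in permuted order.** The probability that $x_1\cdots x_t=x_{\sigma(1)}\cdots x_{\sigma(t)}$ depends on $\sigma$ only through a cycle count (Cherniavsky et al., 2014), whose distribution is known exactly (Zagier, 1995). Lemma 10 is a version of this Frobenius-type computation with constants inserted. Lemma 9 is Schreier rewriting. The new step is Theorem 5, which shows that the two estimates match.

**Character degrees.** Isaacs and Passman (1964) proved that a group whose character degrees are all bounded has an abelian subgroup of bounded index. Passman (1972) obtained a subgroup of small index with finite commutator subgroup from a polynomial identity in the group algebra. Neumann's theorem on commuting probability (Neumann, 1989; see also Eberhard, 2015) applies when only a positive Plancherel fraction of the degrees is bounded, but its index bound depends on that fraction. Theorem 5 keeps the optimal index for every fraction.

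**Random Cayley graphs.** Aldous and Diaconis (1985) conjectured cutoff in the range of Theorem 8. Explicit times were known for abelian groups, certain nilpotent and virtually abelian groups, and all groups when $k$ exceeds every power of $\log K$; see Dou and Hildebrand (1996), Roichman (1996), Hermon and Olesker-Taylor (2021), Hermon and Huang (2024), and the account in Zhu (2026). From this literature we take the second-moment method on typical words and the use of symbols that occur only once.

Zhu (2026) proved the conjecture for all groups. His result also covers continuous time and all $k\ge2^{14}\log K$ with $\log k=o(\log K)$, and it defines the cutoff time through the expected entropy of the walk. The new content of Theorem 8 is the value of that time.

## 8. Limitations and the open problem

Our recurrence is homogeneous and has one layer. An additive input term, a convolution or a second layer can record order, and the lower bounds do not cover such models. The construction in Proposition 1 is very wide. The error $C\eta_t$ decays slowly, so Theorem 2 does not predict numerical losses for small groups. The quantitative form of Theorem 5 uses two published results that depend on the classification of finite simple groups.

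The main open problem is the exponent of top-one accuracy. Our estimates give

$$e^{-F_t}\le\mathrm{acc}_t\le e^{-(1-C\eta_t)F_t/2},$$

and we do not determine where in this range each group lies.

## 9. Conclusion

The performance of a commuting model on a group is governed by a tradeoff between the index of a subgroup and the size of its commutator subgroup. This tradeoff gives the optimal loss, the length at which order-blind prediction collapses, and the time at which a random alphabet mixes the group.

## Appendix A. Supports and collisions

**Lemma 9 (Support)** *For any $U\le G$, the orderings of a bag of $t$ elements have at most $|G:U|^t|U'|$ distinct products. Hence $|\mathrm{supp}\,\mu_t|\le e^{F_t}$.*

**Proof.** Choose representatives of the right cosets of $U$, including $1$. For an ordering $y_1,\dots,y_t$, let $r_i$ represent $Uy_1\cdots y_i$, with $r_0=1$. Then

$$y_1\cdots y_t=\Big(\prod_{i=1}^tr_{i-1}y_ir_i^{-1}\Big)r_t.$$

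The $i$th factor lies in $U$. Both it and $r_i$ are determined by $(r_{i-1},y_i)$.

Label the $t$ elements of the bag, and record for each the representative $r_{i-1}$ at which it is read. There are at most $|G:U|^t$ records. A record determines the multisets $\{r_0,\dots,r_{t-1}\}$ and $\{r_1,\dots,r_t\}$, hence $r_t$. It also determines the multiset of factors, hence their product modulo $U'$. ■

Define

$$\varphi_t(d)=\prod_{i=1}^t\Big(\frac1i+\frac1d\Big),\qquad \kappa_t=\frac1{|G'|}+\sum_{\chi(1)>1}\mathrm{Pl}_G(\chi)\,\varphi_t(\chi(1)).$$

The function $\varphi_t$ is decreasing, and $\varphi_t(d)=\binom{d+t}{d}d^{-t}\le(t+1)^dd^{-t}$.

**Lemma 10 (Collisions)** *Fix $a_0,\dots,a_t,b_0,\dots,b_t\in G$. Let $\sigma\in S_t$ be uniform and independent of $x_1,\dots,x_t$, and put*

$$u=a_0x_1a_1\cdots x_ta_t,\qquad v=b_0x_{\sigma(1)}b_1\cdots x_{\sigma(t)}b_t.$$

*Every irreducible character $\chi$ of degree $d$ satisfies $|\mathbb E\chi(uv^{-1})|\le d\,\varphi_t(d)$. Moreover, $\Pr[u=v]\le\kappa_t$.*

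**Proof.** Let $\rho$ be a unitary representation affording $\chi$, so that $\chi(uv^{-1})=\sum_{r_0,l_0}\rho(u)_{r_0l_0}\overline{\rho(v)_{r_0l_0}}$. Set $\sigma(0)=0$, let $\alpha(i)=i+1$ modulo $t+1$, and let $\beta=\sigma\alpha\sigma^{-1}$.

Expand both matrix products. By Schur orthogonality, averaging over $x_i$ forces $\rho(x_i)$ to carry the same row and column indices $(l_i,r_i)$ in both, and contributes a factor $1/d$. Thus

$$\mathbb E_x\chi(uv^{-1})=d^{-t}\sum_{l,r}\prod_{i=0}^t\rho(a_i)_{r_i,\,l_{\alpha(i)}}\ \overline{\rho(b_i)_{r_{\sigma(i)},\,l_{\beta\sigma(i)}}}.$$

Each index occurs in one $a$-factor and one $b$-factor. The sum therefore factors over the cycles of $\beta^{-1}\alpha$. Each cycle contributes the trace of a product of unitary matrices, which has modulus at most $d$. Distinct $\sigma$ give distinct $\beta$, so

$$|\mathbb E\chi(uv^{-1})|\le\frac{d^{-t}}{t!}\sum_{\pi\in S_{t+1}}d^{\mathrm{cyc}(\pi)}=\frac{d(d+1)\cdots(d+t)}{d^t\,t!}=d\,\varphi_t(d).$$

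Finally, $\mathbf 1[u=v]=K^{-1}\sum_\chi\chi(1)\chi(uv^{-1})$, and the $K/|G'|$ linear characters each have modulus one. ■

Given the bag, $(x_{\sigma(i)})_i$ is an independent copy of $(x_i)_i$. So Lemma 10 gives $\mathbb E\|\mu_t\|_2^2\le\kappa_t$. By Jensen and Cauchy–Schwarz,

$$L_t\ge-\log\kappa_t,\qquad 4\Delta_t^2\le|G'|\kappa_t-1,\qquad \mathrm{acc}_t\le\sqrt{\kappa_t}.\tag{1}$$

**Proof of Proposition 7.** The proof of Proposition 1 applies to any automaton. The optimum is therefore the entropy of the state given the bag and the automaton, which is at most $\log\min(t!,K)$.

With probability at least $1-t^2/K$ the bag has no repeated symbol. Conditional on this event, its symbols act as independent uniform elements of $S_K$. Let $u,v$ be the products in two independent orders. The law of $uv^{-1}$ is invariant under conjugation, so $u$ and $v$ send the start state to the same place with probability $\mathbb E\,\mathrm{fix}(uv^{-1})/K$.

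The function $\mathrm{fix}-1$ is an irreducible character of degree $K-1$. By Lemma 10, the collision probability is at most

$$\frac1K+\varphi_t(K-1)=\frac1K+\frac{1+o(1)}{t!}.$$

Jensen's inequality gives the lower bound on this event. Discarding its complement costs at most $(t^2/K)\log K=o(1)$. ■

## Appendix B. Proof of Theorem 5 (structure theorem)

Besides standard character theory (Isaacs, 1976), we use two results.

- **Jordan's theorem with Collins's bound** (Collins, 2007). Every finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup of index at most $J(d)=(\max(d,71)+1)!$.
- **Counting maximal subgroups** (Liebeck et al., 2007). A group of order $n$ has at most $cn^{3/2}$ maximal subgroups, for an absolute constant $c$.

Put $\ell=\lfloor\log_2d\rfloor$.

We repeatedly use the following *restriction coupling* for $N\le G$. Draw $\chi\sim\mathrm{Pl}_G$, and then draw an irreducible constituent $\theta$ of $\chi|_N$ with probability $\langle\chi|_N,\theta\rangle\theta(1)/\chi(1)$. By Frobenius reciprocity, $\theta\sim\mathrm{Pl}_N$.

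For $N=U$, the character $\theta$ is linear with probability $1/|U'|$, and in that case $\chi(1)\le|G:U|$. This proves the first assertion of the theorem. The second takes three lemmas.

**Lemma 11 (A shared constituent)** *Let $N$ be a finite group. Let $\nu\le\mathrm{Pl}_N$ be a measure of total mass $q>0$, supported on characters with degrees in $[2,d]$. For every integer $j\ge1$ there is a nontrivial irreducible character $\zeta$ of $N$ with*

$$\nu\{\theta:\langle\theta\bar\theta,\zeta\rangle>0\}\ge q^{1+1/j}d^{-5j}.$$

**Proof.** Let $\delta$ be the maximum, over nontrivial irreducible $\zeta$, of the probability that $\zeta$ occurs in $\theta\bar\theta$ when $\theta\sim\nu/q$. Put $\gamma=d^{2j+2}\delta$.

Say that an irreducible $\theta$ *meets* an irreducible $\Theta$ if $\theta\bar\theta$ and $\Theta\bar\Theta$ share a nontrivial constituent. Since $\langle\theta\Theta,\theta\Theta\rangle=\langle\theta\bar\theta,\Theta\bar\Theta\rangle$, the product $\theta\Theta$ is irreducible unless $\theta$ meets $\Theta$. If $\Theta(1)\le d^{j+1}$, then $\Theta\bar\Theta$ has at most $d^{2j+2}$ constituents, so a random $\theta$ meets $\Theta$ with probability at most $\gamma$.

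We claim that $\gamma\ge q^{1/j}/(2j)$. We may assume $\gamma\le1/(2j)$. Draw $\theta_0,\dots,\theta_j$ independently from $\nu/q$. Multiplying them one at a time shows that their product is irreducible with probability at least $1-j\gamma\ge1/2$.

Fix an irreducible $\Theta$ of degree at most $d^{j+1}$. If $\theta_0\cdots\theta_j=\Theta$, then each $\theta_i\bar\theta_i$ is a summand of $\Theta\bar\Theta$. It has a nontrivial constituent because $\theta_i(1)\ge2$. So $\theta_1,\dots,\theta_j$ all meet $\Theta$, an event of probability at most $\gamma^j$.

Now condition on these $j$ characters and let $\psi$ be their product. Any $\theta_0$ with $\theta_0\psi=\Theta$ is a constituent of $\Theta\bar\psi$ of degree $\Theta(1)/\psi(1)$. There are at most $\psi(1)^2$ such characters, each of Plancherel mass $\mathrm{Pl}_N(\Theta)/\psi(1)^2$. The conditional probability of drawing one is therefore at most $\mathrm{Pl}_N(\Theta)/q$.

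Summing over $\Theta$ gives $1/2\le\gamma^j/q$, which proves the claim. The lemma follows because the mass in question is $q\delta$ and $2j\,d^{2j+2}\le d^{5j}$. ■

**Lemma 12 (Descent)** *There are a normal subgroup $A$ of $G$ and a set $S$ of irreducible characters of degree at most $d$, each restricting to $A$ as a sum of linear characters, such that*

$$\log|G:A|=O(d\log^2d),\qquad \log\frac1{\mathrm{Pl}_G(S)}\le(1+\varepsilon)\log\frac1{P_G(d)}+O(\varepsilon^{-1}\log^3d).$$

**Proof.** Let $j=\lceil2\ell/\varepsilon\rceil$. We construct normal subgroups $N_i$ of $G$ and sets $S_i$ of Plancherel mass $q_i$, such that every $\chi\in S_i$ has constituents of degree at most $d/2^i$ on $N_i$. By Clifford's theorem, the constituents of a given $\chi$ on $N_i$ all have the same degree. Start with $N_0=G$ and $S_0=\{\chi:\chi(1)\le d\}$.

If at least half the mass of $S_i$ has linear constituents on $N_i$, stop. Take $A=N_i$ and let $S$ be that part of $S_i$. This happens by step $\ell$ at the latest.

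*Choosing $S_{i+1}$.* Otherwise, use the restriction coupling for $N_i$. Let $\nu$ be the law of $\theta$ restricted to the event that $\chi\in S_i$ and $\theta(1)>1$. Then $\nu\le\mathrm{Pl}_{N_i}$, and its mass is at least $q_i/2$. Take $\zeta$ from Lemma 11. Let $S_{i+1}$ consist of those $\chi\in S_i$ having a constituent $\theta$ on $N_i$ such that $\zeta$ occurs in $\theta\bar\theta$. Then

$$q_{i+1}\ge(q_i/2)^{1+1/j}d^{-5j}\ge q_i^{1+1/j}d^{-7j}.\tag{2}$$

*Choosing $N_{i+1}$.* Let $\rho$ afford one member of $S_{i+1}$. Intersect $N_i$ with the preimage of the subgroup of $\rho(G)$ given by Jordan's theorem. This yields $E\trianglelefteq G$ with $|N_i:E|\le J(d)$ and $\rho(E)$ abelian. Being diagonalizable, $\rho(E)$ is generated by at most $d$ elements.

The kernel of $\zeta$ contains $N_i\cap\ker\rho$. So $\zeta|_E$ is a sum of linear characters that factor through $\rho(E)$. Let $\lambda$ be one of them, and let $b$ be its order. Let $\theta$ be any irreducible character of $N_i$ of degree at most $d$ such that $\zeta$ occurs in $\theta\bar\theta$.

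- If $b\le d$, let $N_{i+1}$ be the preimage in $E$ of the subgroup of $b$th powers in $\rho(E)$. It is normal in $G$, has index at most $d^d$ in $E$, and lies in $\ker\lambda$. Since $\theta\bar\theta$ contains $1+\zeta$, its restriction to $N_{i+1}$ contains the trivial character at least twice. So $\theta|_{N_{i+1}}$ is reducible.
- If $b>d$, let $N_{i+1}=E$. Were $\theta|_E$ irreducible, the occurrence of $\lambda$ in $(\theta\bar\theta)|_E$ would give $\lambda\,\theta|_E=\theta|_E$. Taking determinants would give $\lambda^{\theta(1)}=1$, contradicting $b>d$. So $\theta|_{N_{i+1}}$ is again reducible.

A reducible character has a constituent of at most half its degree. By Clifford's theorem, the degree condition therefore holds at step $i+1$.

At termination, $|G:A|\le(J(d)d^d)^\ell$. Iterating (2) gives

$$\log\frac1{\mathrm{Pl}_G(S)}\le(1+1/j)^\ell\Big(\log\frac1{P_G(d)}+7j\ell\log d\Big)+\log2.$$

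Since $(1+1/j)^\ell\le e^{\varepsilon/2}\le1+\varepsilon$, both bounds follow. ■

**Lemma 13 (Central extensions)** *If a finite group $X$ has a central subgroup $Z$ of index $m$, then $P_X(d)\le m^{2\ell+1}/|X'|$.*

**Proof.** Put $Y=Z\cap X'$, so that $|X'|\le m|Y|$. A Plancherel-random character of $X$ lies over a single linear character $\omega$ of $Y$, and $\omega$ is uniform by the restriction coupling. It suffices to show that at most $m^{2\ell}$ characters $\omega$ lie under an irreducible character of degree at most $d$.

For a prime $p$, fix a Sylow $p$-subgroup $Q$ of $X$. Let $Z_p$ and $Y_p$ be the $p$-parts of $Z$ and $Y$, and put $m_p=|Q:Z_p|$. The transfer $X\to Q/Q'$ kills $X'$ and sends $y\in Y_p$ to $y^{|X:Q|}Q'$. Hence $Y_p\le Q'$.

Suppose $\omega$ lies under $\psi$, with $\psi(1)\le d$. Since $p$-groups are monomial, an irreducible constituent of $\psi|_Q$ is induced from a linear character $\xi$ of a subgroup $V$ with $|Q:V|\le d$. Irreducibility forces $Z_p\le V$, and $\xi$ agrees with $\omega$ on $Y_p$. So $\omega$ is trivial on $Y_p\cap V'$.

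Choose a chain $V=V_0<\dots<V_r=Q$ with successive indices $p$. Then $r\le\ell$, and each term is normal in the next. For $x\in V_{i+1}\setminus V_i$, the map $v\mapsto[v,x]V_i'$ is a homomorphism from $V_i$ onto $V_{i+1}'/V_i'$. This holds because $V_i/V_i'$ is abelian and $V_{i+1}/V_i$ is generated by $x$. The kernel contains $Z_p$, so $|V_{i+1}':V_i'|\le m_p$. Consequently

$$|Y_p:Y_p\cap V'|\le|Q':V'|\le m_p^\ell.$$

Each $V$ thus allows at most $m_p^\ell$ restrictions $\omega|_{Y_p}$.

A $p$-group of order at most $m_p$ has fewer than $m_p$ maximal subgroups. Descending from $Q/Z_p$ for at most $\ell$ steps shows that there are at most $m_p^\ell$ choices of $V$. Multiplying over the primes gives at most $\prod_pm_p^{2\ell}=m^{2\ell}$ choices of $\omega$. ■

**Completing the proof.** Take $A$ and $S$ from Lemma 12 and put $n=|G:A|$. Each $\chi\in S$ lies over a linear character of $A$. The stabilizer of that character contains $A$ and has index at most $d$, by Clifford's theorem.

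Every subgroup of index at most $d$ in $G/A$ is reached by passing to a maximal subgroup at most $\ell$ times. So there are at most $R=(1+cn^{3/2})^\ell$ possible stabilizers. For one of them, $U$, the characters in $S$ that lie over a $U$-invariant linear character of $A$ have mass at least $\mathrm{Pl}_G(S)/R$.

Each such character has a constituent $\psi$ on $U$ whose restriction to $A$ is a multiple of that invariant character. The kernel of $\psi$ contains $[A,U]$, and the restriction coupling selects $\psi$ with probability at least $1/d$. Put $X=U/[A,U]$, in which $A/[A,U]$ is central of index at most $n$. Lemma 13 gives

$$\frac{\mathrm{Pl}_G(S)}{dR}\le\mathrm{Pl}_U\{\psi:\psi(1)\le d,\ [A,U]\le\ker\psi\}=\frac{P_X(d)}{|[A,U]|}\le\frac{n^{2\ell+1}}{|U'|}.$$

Since $\log(dRn^{2\ell+1})=O(d\log^3d)$, the theorem follows from Lemma 12. ■

## Appendix C. Proofs of Theorems 2 and 3 and Corollary 4

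Write $f=|G'|$ and

$$\Phi_t=\min_{U\le G}\big(t\log\max(2,|G:U|)+\log|U'|\big).$$

**Lemma 14 (Collision estimate)** *There are absolute constants $C_0$ and $t_0$ such that, for every finite group and every $t\ge t_0$,*

$$\kappa_t\le\frac1f+e^{-(1-C_0/\log^2t)\Phi_t}+(t!)^{-(1-C_0\eta_t)}.$$

**Proof.** Put $D=\lfloor t/\log^5t\rfloor$ and $\varepsilon=1/\log^2t$. For $2\le d\le D$, Theorem 5 gives a subgroup $U_d$ of index at most $d$ with

$$P_G(d)\le e^{O(t/\log^2t)}|U_d'|^{-(1-\varepsilon)}.$$

Also $\varphi_t(d)\le(t+1)^Dd^{-t}$ and $t\log d+\log|U_d'|\ge\Phi_t$. The degrees in $[2,D]$ therefore contribute at most

$$\sum_{d=2}^DP_G(d)\varphi_t(d)\le e^{O(t/\log^2t)-(1-\varepsilon)\Phi_t}$$

to $\kappa_t$. Since $\Phi_t\ge t\log2$, this is bounded by the second term in the statement. The larger degrees contribute at most $\varphi_t(D)\le e^{-t\log t+O(t\log\log t)}$, which is bounded by the third. ■

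**Proof of Theorem 2.** Lemma 9 gives $L_t\le F_t$. For the lower bound we may assume that $G$ is non-abelian, so that $F_t\ge\log2$. By enlarging $C$ we may also assume that $t$ is large.

Put $\eta=C_0\eta_t$. Both $\Phi_t$ and $\log t!$ are at least $\max(F_t,t\log2)$, and $\log f\ge F_t$. Lemma 14 gives

$$\kappa_t\le e^{-(1-2\eta)F_t}\big(2^{-2\eta}+2\cdot2^{-\eta t}\big)\le e^{-(1-2\eta)F_t}.$$

Now apply (1). ■

**Proof of Theorem 3.** Suppose $1\le t<t_*$. Since $F_{t_*-1}<\log f$, the minimum defining $F_{t_*-1}$ is attained by the factorial or by a proper subgroup. Each such term increases by at least $\log2$ per step. Hence

$$e^{F_t}\le2^{1-(t_*-t)}f.\tag{3}$$

Lemma 9 gives $\Delta_t\ge1-e^{F_t}/f$, which proves part 1.

For part 2, put $r=t-t_*\ge C\eta_tt$. Take $C\ge2C_0$ and large enough that the hypothesis forces $t$ to be large. By the definition of $t_*$,

$$\Phi_t\ge\log f+r\log2,\qquad \log f\le\log t_*!\le\frac{t_*}t\log t!\le t\log t.$$

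Here we used that $t^{-1}\log t!$ is increasing. It follows that

$$\Big(1-\frac{C_0}{\log^2t}\Big)\Phi_t-\log f\ge\Big(1-\frac{C_0}{\log^2t}\Big)r\log2-\frac{C_0t}{\log t}\ge\frac r2$$

and

$$(1-C_0\eta_t)\log t!-\log f\ge\Big(\frac rt-C_0\eta_t\Big)\log t!\ge\frac r2.$$

Lemma 14 now yields

$$f\kappa_t\le1+2e^{-(t-t_*)/2},\tag{4}$$

and (1) gives part 2. The cutoff statement follows because $t_*\to\infty$ when $f\to\infty$. ■

**Proof of Corollary 4.** By Lemma 9, $\mathrm{acc}_t\ge e^{-F_t}\ge1/f$. The first claim follows from (3).

For the second, let $u=\lfloor t/2\rfloor$. Reveal the bag of the first $u$ symbols, the bag of the next $u$, and the remaining symbol if there is one. This can only increase the optimal accuracy. The conditional law of $s_t$ is then a translate of $\mu*\mu'$, where $\mu,\mu'$ are independent copies of $\mu_u$. Its largest atom is at most $\|\mu\|_2\|\mu'\|_2$. Thus $\mathrm{acc}_t\le\kappa_u$, and (4) applies at length $u$. ■

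## Appendix D. Proof of Theorem 8 (explicit cutoff time)

For $U\le G$ write $j_U=|G:U|$. When $\Lambda_U>0$, put $R_U=kj_U/\Lambda_U$. Then $R_U\ge k/\log K\to\infty$ uniformly in $U$. The hypotheses also give $\tau\to\infty$ and $\tau=o(k)$. Since $D_z$ is nonincreasing, it suffices to treat one length on each side of $\tau$.

**Lower bound.** Let $t=\lfloor(1-\delta)\tau\rfloor$. If $\tau=\log K/\log k$, the walk reaches at most $(2k)^t=o(K)$ states.

Otherwise $\tau=\Lambda_U/\log R_U$ for some $U$. There are at most $\binom{2k+t}{t}\le(9k/t)^t$ bags. By Lemma 9, the fraction of $G$ that the walk can reach is at most

$$(9kj_U/t)^te^{-\Lambda_U}=e^{-(\delta-o(1))\Lambda_U}.$$

This tends to zero because $\Lambda_U\ge\tau\to\infty$. Both estimates hold for every $z$.

**Upper bound: reduction to collisions.** Let $t=\lceil(1+\delta)\tau\rceil$. The input word uses $t$ independent uniform indices from $\{1,\dots,k\}$. Call an index, and its position, *single* if the index occurs exactly once in the word.

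In the undirected case, generate the signs as follows. Draw a uniform sign $\epsilon_i$ for each index $i$, use it when $i$ is single, and use fresh uniform signs at all other positions. This gives the correct law. By convexity of total variation we may condition on $(\epsilon_i)$, and then replace $z_i$ by $z_i^{\epsilon_i}$. So in both cases we may assume that single positions have positive sign.

Fix $\gamma\in(0,1/4]$ with $(1-2\gamma)(1+\delta)\ge1+\delta/2$. Call a word *typical* if at most $\gamma t$ of its positions are not single. The expected number of such positions is at most $t^2/k=o(t)$, so a word is typical with probability $1-o(1)$. Let $w,w'$ be independent words, with values $w(z),w'(z)\in G$. By Cauchy–Schwarz it suffices to prove

$$K\Pr[w(z)=w'(z)\mid w,w'\text{ typical}]\le1+o(1).\tag{5}$$

Let $V$ be the number of indices that are single in both words. If both words are typical and $V<(1-2\gamma)t$, then some index is single in $w$ and absent from $w'$. The collision probability is then exactly $1/K$.

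Now let $(1-2\gamma)t\le v\le t$. If $V=v$, at least $v$ positions of $w'$ carry an index occurring in $w$. Since $v\ge t/2$,

$$\Pr[V=v]\le2^t(t/k)^v\le(8v/k)^v.$$

Condition on $w$, on $w'$ up to rearranging the $v$ common single indices among their positions, and on the generators with all other indices. The rearrangement is uniform and does not affect typicality. Lemma 10 therefore bounds the conditional collision probability by $\kappa_v$. So (5) follows from

$$\sum_{(1+\delta/2)\tau\le v\le t}K(8v/k)^v\kappa_v\longrightarrow0.\tag{6}$$

**Upper bound: estimating the sum.** All estimates below are uniform over $v$ in this range. Put $a=\log(k/(8v))$, so that $a\to\infty$, and put $\beta=\delta/(2+\delta)$.

The function $y\mapsto y\log(kj_U/(8y))$ is increasing on $(0,t]$. Comparing its values at $v$ and at $(1+\delta/2)\Lambda_U/\log R_U$ gives, for large $K$,

$$v(a+\log j_U)\ge(1+\delta/2)\Lambda_U.$$

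This inequality is trivial if $\Lambda_U=0$. Since $\Lambda_U=\log K-\log|U'|$, it implies

$$va+v\log j_U+\log|U'|\ge\log K+\beta va\qquad\text{for every }U\le G.\tag{7}$$

The first term in the definition of $\tau$ similarly gives

$$\log K\le(1-\beta)v\log k.\tag{8}$$

We multiply each of the three terms in Lemma 14 by $Ke^{-va}$.

*First term.* By (7) with $U=G$, the product is at most $e^{-\beta va}$.

*Second term.* Put $\varepsilon=C_0/\log^2v$. By (7),

$$va+(1-\varepsilon)\Phi_v\ge(1-\varepsilon)(\log K+\beta va).$$

By (8), $\varepsilon\log K\le\varepsilon v(a+\log(8v))=o(va)$. So the product is at most $e^{-(\beta-o(1))va}$.

*Third term.* Since $\log v!\ge v\log v-v$,

$$va+(1-C_0\eta_v)\log v!\ge(1-o(1))v\log k.$$

By (8), the product is at most $e^{-(\beta-o(1))v\log k}$.

For large $K$, each summand in (6) is therefore at most $3\cdot2^{-v}$. Since $\tau\to\infty$, the sum tends to zero. ■

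## References

D. Aldous and P. Diaconis. Shuffling cards and stopping times. Technical report, Stanford University, 1985.

Anonymous. Structure, not size: The sample and parameter complexity of state tracking in selective state-space models. Manuscript, n.d.

Y. Cherniavsky, A. Goldstein, V. E. Levit, and R. Shwartz. Hultman numbers and generalized commuting probability in finite groups. arXiv:1403.3868, 2014.

M. J. Collins. On Jordan's theorem for complex linear groups. *Journal of Group Theory*, 10:411–423, 2007.

C. Dou and M. Hildebrand. Enumeration and random random walks on finite groups. *Annals of Probability*, 24:987–1000, 1996.

S. Eberhard. Commuting probabilities of finite groups. *Bulletin of the London Mathematical Society*, 47:796–808, 2015.

J. Hermon and X. Huang. Cutoff for random Cayley graphs of nilpotent groups. arXiv:2403.12355, 2024.

J. Hermon and S. Olesker-Taylor. Cutoff for almost all random walks on abelian groups. arXiv:2102.02809, 2021.

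I. M. Isaacs. *Character Theory of Finite Groups*. Academic Press, 1976.

I. M. Isaacs and D. S. Passman. Groups with representations of bounded degree. *Canadian Journal of Mathematics*, 16:299–309, 1964.

M. W. Liebeck, L. Pyber, and A. Shalev. On a conjecture of G. E. Wall. *Journal of Algebra*, 317:184–197, 2007.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. In *ICML*, 2024.

P. M. Neumann. Two combinatorial problems in group theory. *Bulletin of the London Mathematical Society*, 21:456–458, 1989.

D. S. Passman. Group rings satisfying a polynomial identity. *Journal of Algebra*, 20:103–117, 1972.

Y. Roichman. On random random walks. *Annals of Probability*, 24:1001–1011, 1996.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

D. Zagier. On the distribution of the number of cycles of elements in symmetric groups. *Nieuw Archief voor Wiskunde*, 13:489–495, 1995.

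Z. Zhang and Y. Li. Tracking states or tracking cosets? An algebraic account of learned state tracking. arXiv:2609.29951, 2026.

H. Zhu. Cutoff for random Cayley graphs of finite groups. arXiv:2610.41347, 2026.
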